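# Sharp order of semismoothness of projections onto homogeneous cones

Claude

*Autonomous unpublished manuscript*

This paper determines the best order of semismoothness that can be guaranteed for the metric projection onto a finite-dimensional homogeneous cone. The answer depends only on the complementarity defect $m$ of the reference point, which is the rank of the cone minus the ranks of the two components in the Moreau decomposition. We prove that the projection is semismooth of order $1$ if $m=0$, of order $1/4$ if $m=1$, and of order $1/(2m+1)$ if $m\ge2$. For every $m\ge1$ we construct a cone and a point at which no higher order holds. Consequently, the projection onto a homogeneous cone of rank $r\ge3$ is everywhere semismooth of order $1/(2r-1)$, whatever the dimension, while for each $r\ge4$ some cone of rank $r$ admits no order above $1/(2r-5)$. Under the usual nonsingularity assumption, we also obtain sharp one-step estimates for the semismooth Newton method.

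**Keywords:** variational analysis; nonsymmetric conic programming; homogeneous cone; projection operator; semismoothness; Newton method

**AMS Subject Classifications:** 49J52; 90C22; 90C33

## 1. Introduction

A closed, convex, pointed cone $K$ with nonempty interior in a Euclidean space $V$ is *homogeneous* if its linear automorphisms act transitively on its interior [1]. Its basic invariant is the *rank*, which generalizes the order of a semidefinite matrix. The circular cone

$$\mathcal L_\theta=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\tan\theta\}$$

studied by Zhou, Chen and Mordukhovich [2] is homogeneous of rank two. The class also contains all symmetric cones, the cones of semidefinite matrices with nested block-arrow sparsity, and their duals [3]. It is thus a natural setting for a unified treatment of nonsymmetric cones, the lack of which is pointed out in [2].

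The projection $\Pi_K$ is Lipschitzian and semialgebraic, hence directionally differentiable. For $0<\rho\le1$, it is *$\rho$-order semismooth* at $\bar z$ if

$$\Pi_K(z)-\Pi_K(\bar z)-H(z-\bar z)=O(\|z-\bar z\|^{1+\rho})\quad\text{for all }H\in\partial\Pi_K(z)\text{ as }z\to\bar z,\tag{1.1}$$

where $\partial$ is the Clarke generalized Jacobian [4,5]. The case $\rho=1$ is *strong semismoothness*. The number $1+\rho$ is the order of convergence that (1.1) provides for Newton methods.

Strong semismoothness was proved for the semidefinite cone in [6], for symmetric cones in [7], and for circular cones in [2, Theorem 3.3]. These proofs rest on spectral decompositions that give explicit formulas for the projection. No such formula is available for a general homogeneous cone. The theorem of Bolte, Daniilidis and Lewis [8] gives some positive order at each point but does not specify it. Homogeneous cones are slices of semidefinite cones [9], but Chen, Ma and Sun [5] found slices of $\mathbb S^{4n-2}_+$ whose order is at most $1/(2^n-1)$. They asked whether projections onto homogeneous cones are always strongly semismooth, and they asked for lower bounds on the order for slices.

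We determine the order that homogeneity does guarantee. Write $\bar z=\bar x-\bar y$, where $\bar x=\Pi_K(\bar z)$ and $\bar y$ lies in the dual cone $K^*$. Faces of homogeneous cones are homogeneous [10], so we may define the ranks of $\bar x$ and $\bar y$ as those of their minimal faces in $K$ and $K^*$. The *complementarity defect* of $\bar z$ is

$$m:=\operatorname{rank}K-\operatorname{rank}\bar x-\operatorname{rank}\bar y,$$

and $m=0$ means strict complementarity. Our first goal is to prove that $\Pi_K$ is $\rho_m$-order semismooth at $\bar z$, where

$$\rho_0:=1,\qquad \rho_1:=\frac14,\qquad \rho_m:=\frac1{2m+1}\quad(m\ge2).\tag{1.2}$$

This holds for every homogeneous cone and every inner product. The main tool is a regularized triangular elimination, which takes the place of the spectral decomposition.

Our second goal is to show that, for each $m\ge1$, the exponent $\rho_m$ cannot be increased within the class of homogeneous cones. Particular cones, such as the circular ones, may of course do better. It follows that the worst order in rank $r$ is asymptotic to $1/(2r)$, in contrast with the exponential decay found in [5].

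Section 2 prepares the algebraic setting and a tangential test for (1.1). Section 3 develops the elimination procedure. The orders (1.2) are established in Section 4 and shown to be sharp in Section 5. Section 6 treats the Newton method.

We write $|a|$ for the Euclidean norm of a vector and $\operatorname{sym}M=(M+M^T)/2$. Matrices carry the trace inner product and the Frobenius norm, except in Section 3, where $\|\cdot\|$ is the spectral norm.

## 2. Tools from homogeneous cones and variational analysis

Let $E_1,\dots,E_r$ be nonzero orthogonal projectors in $\mathbb R^n$ with sum $I$. For index sets $J,J'$ put $E_J=\sum_{j\in J}E_j$ and $M_{JJ'}=E_JME_{J'}$. The symbols $E_{\le l}$, $E_{>l}$, etc. have the obvious meaning. A *realization of rank $r$* is an algebra $\mathcal T$ of real $n\times n$ matrices that contains every $E_j$ and satisfies, for all $A\in\mathcal T$:

- **(T1)** $E_iAE_j=0$ for $i<j$, and $E_jAE_j\in\mathbb RE_j$;
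- **(T2)** $AA^T\in V:=\{B+B^T\mid B\in\mathcal T\}$.

We use the following known theorem: *the cone $K=V\cap\mathbb S^n_+$ is homogeneous of rank $r$, and every homogeneous cone of rank $r$ is linearly isomorphic to such a cone.* See [11, Section 3.2] and [3, Section 6], where the conditions are written block by block. Note that $E_J\mathcal TE_J$ is a realization of rank $|J|$ on the range of $E_J$.

The space $\mathcal W:=\operatorname{span}\{AB^T\mid A,B\in\mathcal T\}$ contains $V$ and is invariant under transposition and under left multiplication by $\mathcal T$. Moreover,

$$M+M^T\in V\quad\text{and}\quad E_iME_j\in\mathcal T\ \ (i>j)\qquad\text{for all }M\in\mathcal W.\tag{2.1}$$

The first inclusion follows by polarizing (T2). The second follows by applying the first to $E_iME_j$. In particular, symmetric elements of $\mathcal W$ lie in $V$ and have scalar diagonal blocks.

Let $\pi$ be the orthogonal projection of $\mathbb S^n$ onto $V$. Since $I\in V$, we have $K^*=\pi(\mathbb S^n_+)$. Put

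$$A\circ x:=Ax+xA^T,\qquad A\star y:=\pi(A^Ty+yA).$$

For $A\in\mathcal T$ these are mutually adjoint operators on $V$. The invertible elements $g\in\mathcal T$ act on the *complementarity set*

$$\Gamma:=\{w=(x,y)\in K\times K^*\mid\langle x,y\rangle=0\}$$

by $g(w):=(gxg^T,\pi(g^{-T}yg^{-1}))$. The curve $s\mapsto e^{sC}(w)$ has the initial velocity

$$C\cdot w:=(C\circ x,\,-C\star y),\qquad C\in\mathcal T.$$

Block Gaussian elimination of $x\in K$ can be carried out within $\mathcal T$. Indeed, if the current pivot is $\gamma E_j$ with $\gamma>0$, the elimination matrix $I-\gamma^{-1}E_{>j}xE_j$ belongs to $\mathcal T$. If $\gamma=0$, the corresponding block row already vanishes. After a diagonal scaling we get $gxg^T=E_P$ for some index set $P$. Hence $K=\{AA^T\mid A\in\mathcal T\}$.

The next two lemmas are versions of known facts [1,10] in the form that we need.

**Lemma 2.1** (dual realization) *Let $L_A$ be left multiplication by $A$ on the Euclidean space $\mathcal T$, and put $\psi(A+A^T):=L_A+L_A^T$. Then $\psi$ is injective, and $\mathcal T':=\{L_A^T\mid A\in\mathcal T\}$, with the projectors $L_{E_r},\dots,L_{E_1}$, is a realization whose cone is $\psi(K^*)$. Furthermore, $L_A^T\circ\psi(y)=\psi(A\star y)$.*

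*Proof* We have $\langle\psi(y)B,B\rangle=\langle y,BB^T\rangle$ for $B\in\mathcal T$. Since $BB^T$ runs over $K$, the map $\psi$ is injective, and $\psi(y)\succeq0$ exactly when $y\in K^*$. The same identity gives the last assertion and shows that $L_A^TL_A=\psi(\pi(A^TA))$, which is (T2). Condition (T1) is immediate. □

The map $(x,y)\mapsto(\psi(y),(\psi^*)^{-1}x)$ therefore sends $\Gamma$ onto the complementarity set of $\mathcal T'$. It preserves the pairing and the class of vectors $C\cdot w$. It also preserves the blocks, which are the joint eigenspaces of the actions of the $E_j$. We refer to this exchange of $x$ and $y$ as *duality*.

**Lemma 2.2** (normal form of complementary pairs) *For each $w=(x,y)\in\Gamma$ there are an invertible $g\in\mathcal T$ and disjoint sets $P,Q$ with $g(w)=(E_P,E_Q)$. The ranks of $x$ and $y$ are $|P|$ and $|Q|$.*

*Proof* By elimination we may assume that $x=E_P$. The block rows of $\psi(y)\succeq0$ with indices in $P$ then vanish. Elimination of $\psi(y)$ in $\mathcal T'$ involves only indices outside $P$, so it fixes $x$ and brings $y$ to some $E_Q$. The minimal face of $E_P$ is the cone of $E_P\mathcal TE_P$, which has rank $|P|$. The claim for $y$ follows by duality. □

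By Moreau's decomposition, $(x,y)\mapsto z=x-y$ is a bi-Lipschitzian bijection of $\Gamma$ onto $V$, and $x=\Pi_K(z)$. Given $\bar w=(\bar x,\bar y)\in\Gamma$, consider the inequality

$$|\langle\bar x,\eta\rangle-\langle\xi,\bar y\rangle|\le c\,\|w-\bar w\|^{1+\rho}\,\|(\xi,\eta)\|.\tag{2.2}$$

If $y,\bar y,\eta$ are regarded as linear functionals, then $\Gamma$, the defect and the validity of (2.2) do not depend on the inner product; compare [5, Lemma 2.2].

**Lemma 2.3** (tangential test for semismoothness) *Let $V$ carry any inner product, which is used both to define $\Pi_K$ and to identify functionals with vectors. Let $\bar z=\bar x-\bar y$ and $0<\rho\le1$.*

(a) *If $\Pi_K$ is $\rho$-order semismooth at $\bar z$, then there is $c$ such that (2.2) holds for all $w\in\Gamma$ near $\bar w$ and all velocities $(\xi,\eta)$ at $w$ of smooth curves in $\Gamma$ defined on open intervals.*

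(b) *If (2.2) holds with a fixed $c$ for all $w\in\Gamma$ near $\bar w$ and all $(\xi,\eta)=C\cdot w$ with $C\in\mathcal T$, then $\Pi_K$ is $\rho$-order semismooth at $\bar z$.*

*Proof* Let $(\xi,\eta)$ be a velocity as in (a). The functions $\langle\cdot,y\rangle$ on $K$ and $\langle x,\cdot\rangle$ on $K^*$ are minimal at $x$ and $y$, so $\langle\xi,y\rangle=\langle x,\eta\rangle=0$. With $h=\xi-\eta$ we have $\xi=\Pi_K'(z;h)=Hh$ for some $H\in\partial\Pi_K(z)$ by [4, Lemma 2.2]. The operator $H$ is self-adjoint because $\Pi_K$ is a gradient. Thus

$$\langle h,\,x-\bar x-H(z-\bar z)\rangle=\langle\xi,y-\bar y\rangle-\langle\eta,x-\bar x\rangle=\langle\bar x,\eta\rangle-\langle\xi,\bar y\rangle,\tag{2.3}$$

which proves (a).

For (b), consider the finitely many smooth maps $g\mapsto x-y$, where $(x,y)=g(E_P,E_Q)$. Their images cover $V$ by Lemma 2.2. By the theorems of Sard and Rademacher, almost every $z$ is a regular value of all these maps and a point of differentiability of $\Pi_K$. At such a point every $h\in V$ equals $\xi-\eta$ for some $(\xi,\eta)=C\cdot w$. Then $\xi=\nabla\Pi_K(z)h$ and $\|(\xi,\eta)\|=O(\|h\|)$. Now (2.2) and (2.3) give (1.1) with $H=\nabla\Pi_K(z)$ for almost all $z$ near $\bar z$. Omitting a null set in the definition of the generalized Jacobian does not change the sets $\partial\Pi_K(z)h$ [12, Proposition 2.6.4]. Taking limits and convex combinations completes the proof. □

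## 3. Regularized elimination in triangular algebras

The equation $B\circ G=2G$ has the solution $B=I$. We need an approximate solution whose transpose almost annihilates the approximate null vectors of $G$. A spectral projector of $G$ has this property, but it need not belong to $\mathcal T$. This section constructs a substitute in $\mathcal T$.

Fix a realization of rank $m\ge1$ and $G\in K$ with $\|G\|\le1$. Let $U_l$ be the range of $E_{\le l}$. For $\theta>0$ define seminorms by

$$|a|_G^2:=a^TGa,\qquad |a|_{l,\theta}^2:=\min_{u\in U_l}\big(|a-u|_G^2+\theta^2|u|^2\big).$$

The second one is nondecreasing in $\theta$ and nonincreasing in $l$, and

$$|a|_{l,\theta}\le|a|_G\ \text{ for all }a,\qquad |a|_{l,\theta}\le\theta|a|\ \text{ for }a\in U_l.\tag{3.1}$$

Call a matrix $M$ *$l$-structured* if $E_{\ge l}ME_{\ge l}\in\mathcal W$.

Let $J=J_{l,\theta}$ be the inverse of the compression of $G+\theta^2I$ to $U_l$, extended by zero. The Cholesky factorization in $\mathcal T$ gives $J=T^TT$ with $T\in E_{\le l}\mathcal TE_{\le l}$. The minimum above is attained at $u=JGa$, so

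$$|a|_{l,\theta}^2=a^TS_{l,\theta}a,\qquad S_{l,\theta}:=G-GJG.$$

By (2.1) we have $E_{>l}GT^T\in\mathcal T$. Hence $S_{l,\theta}$ is $(l+1)$-structured.

The matrix $W:=E_lJ$ is a multiple of $E_lT$, so $W\in\mathcal T$. We also have $E_{\ge l}GW^T\in\mathcal T$. For the block rows below $l$ this follows from (2.1), while $E_lGW^T=E_l-\theta^2WE_l$ is scalar. Finally,

$$|a|_{l,\theta}^2=\min_{e\in\operatorname{rge}E_l}\big(|a-e|_{l-1,\theta}^2+\theta^2|e|^2\big),\quad\text{with the minimizer }e=WGa.\tag{3.2}$$

**Lemma 3.1** (one reduction step) *Suppose that $M$ is $l$-structured and $|a^TMb|\le|a|_{l-1,\theta}\,\nu(b)$ for all $a,b$, where $\nu$ is a seminorm. Put $F:=M^TW$ and $M':=M-GF^T$. Then:*

(a) *$M'$ is $l$-structured, $|a^TM'b|\le|a|_{l,\theta}\,\nu(b)$, and $2\operatorname{sym}(M-M')=F\circ G$.*

(b) *$|F^Tb|_G^2+\theta^2|F^Tb|^2\le\nu(b)^2$.*

(c) *$E_{>l}F\in\mathcal T$. If $E_lME_l$ is scalar, then $E_{\ge l}F\in\mathcal T$.*

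*Proof* We have $a^TM'b=(a-WGa)^TMb$, so (3.2) gives the inequality in (a). The matrix $M'$ is $l$-structured because $(E_{\ge l}GW^T)(E_lME_{\ge l})\in\mathcal T\mathcal W\subset\mathcal W$. The identity in (a) is immediate.

For (b), put $u=F^Tb=JE_lMb\in U_l$ and $\kappa^2=|u|_G^2+\theta^2|u|^2$. Then

$$\kappa^2=u^TE_lMb\le|E_lu|_{l-1,\theta}\,\nu(b)\le\kappa\,\nu(b).$$

The last step uses the test vector $-E_{<l}u$ in the definition of the seminorm. Assertion (c) follows from $E_iF=(E_iM^TE_l)W$ and (2.1). □

**Theorem 3.2** (triangular substitute for a spectral projector) *There is a constant $c$ depending only on $m$ such that for every $\delta\in(0,1]$ some $B\in\mathcal T$ satisfies*

$$\|B\circ G-2G\|\le c\delta,$$

$$|B^Ta|\le c\big(\delta|a|+\delta^{1/2-m}|a|_G\big),\qquad|B^Ta|_G\le c\big(\delta|a|+|a|_G\big)\qquad\text{for all }a.$$

*Proof* Constants denoted by $c$ depend only on $m$. Call a matrix $F$ *admissible* if, for some $k\ge0$,

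$$E_{>k}F\in\mathcal T,\quad\|E_{\le k}F\|\le c\delta,\quad|F^Ta|\le c\delta^{1/2-m}|a|_G,\quad|F^Ta|_G\le c|a|_G.$$

It suffices to find at most $2m$ admissible matrices whose sum $\bar F$ satisfies $\|\bar F\circ G-2G\|\le c\delta$. The sum of their parts $E_{>k}F$ is then the required $B$.

Put $\theta_k:=\delta^{m-k+1}$. Starting from an index $j$ chosen below, we construct $k$-structured matrices $M_k$ for $j\le k\le m$ such that

$$|a^TM_kb|\le c\,|a|_{k-1,\theta_k}\,|b|_{k,\theta_k}\tag{3.3}$$

and $2G-2\operatorname{sym}M_k$ is a sum of at most $2k$ terms $F\circ G$ with $F$ admissible. This proves the theorem, since (3.1) and (3.3) give $\|M_m\|\le c\delta$.

*Initial step.* Write $E_iGE_i=\gamma_iE_i$. If $\gamma_i\le\delta^{2(m-i)+1}$ for all $i$, then $\|G\|\le\sum\gamma_i\le m\delta$, and $B=0$ works. Otherwise let $j$ be the first index violating this inequality. Then

$$\sqrt{\gamma_j}>\delta^{m-j+1/2},\qquad |b|_G\le\sqrt m\,\delta^{m-j+3/2}|b|\quad\text{for }b\in U_{j-1}.\tag{3.4}$$

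Put $F=GE_j/\gamma_j$ and $M_j=G-GF^T$. We have $E_{\ge j}F\in\mathcal T$ and $|F^Tb|_G=\sqrt{\gamma_j}\,|F^Tb|\le|b|_G$. Hence $F$ is admissible by (3.4).

The Schur complement $M_j$ is $j$-structured and satisfies $0\preceq M_j\preceq G$ and $M_jE_j=0$. For every $u\in U_j$ it follows that

$$(a^TM_ja)^{1/2}\le|a-u|_G+|E_{<j}u|_G\le|a-u|_G+\sqrt m\,\theta_j|u|.$$

Thus $(a^TM_ja)^{1/2}\le c|a|_{j,\theta_j}$, and the Cauchy–Schwarz inequality gives (3.3) for $k=j$.

*Inductive step.* Suppose that $M_k$ is given with $k<m$. Put $l=k+1$, $\theta=\theta_k$ and $\sigma=\theta_l=\theta/\delta$. Apply Lemma 3.1 to $M_k$ at level $k$ with parameter $\sigma$ and $\nu=c|\cdot|_{k,\theta}$. We get $F_1$ and a $k$-structured matrix $\Phi$ with

$$|a^T\Phi b|\le c\,|a|_{k,\sigma}\,|b|_{k,\theta}.\tag{3.5}$$

Before reducing at level $l$, we must remove the skew-symmetric part $\omega\in\mathcal W$ of $E_l\Phi E_l$. If $\gamma_l=0$, this block vanishes by (3.5), and we put $\Phi_0=\Phi$ and $\Omega=0$. Otherwise, for $\tau\in\{\theta,\sigma\}$, write $E_lS_{k,\tau}E_l=s_\tau^2E_l$ with $s_\tau>0$ and put

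$$R_\tau:=s_\tau^{-2}E_lS_{k,\tau}.$$

This is the projection onto $\operatorname{rge}E_l$ that is orthogonal for $|\cdot|_{k,\tau}$. Together with (3.2) and (3.5), this gives

$$s_\tau|R_\tau a|\le|a|_{k,\tau},\qquad|b-R_\sigma b|_{k,\sigma}\le|b|_{l,\sigma},\qquad\|\omega\|\le c\,s_\sigma s_\theta.\tag{3.6}$$

Define

$$\Phi_0:=\Phi-R_\sigma^T\omega R_\theta,\qquad\Omega:=R_\sigma^T\omega(R_\theta-R_\sigma)=R_\sigma^T\omega R_\theta(I-R_\sigma).$$

Both matrices are $l$-structured because $E_{\ge l}R_\tau^T\in\mathcal T$. Since $R_\sigma^T\omega R_\sigma$ is skew-symmetric, we have $\operatorname{sym}\Phi=\operatorname{sym}(\Phi_0+\Omega)$. The block $E_l\Phi_0E_l$ is symmetric and hence scalar. By (3.6), the matrix $\Phi_0$ satisfies (3.5), and

$$|a^T\Omega b|\le c\,|a|_{k,\sigma}\,|b-R_\sigma b|_{k,\theta}\le c\,|a|_{k,\sigma}\,|b|_{l,\sigma}.$$

Now apply Lemma 3.1 to $\Phi_0$ at level $l$ with parameter $\sigma$ and $\nu=c|\cdot|_{k,\theta}$. We get $F_2$ and $\Phi_0'$ with $|a^T\Phi_0'b|\le c|a|_{l,\sigma}|b|_{k,\theta}$. Then

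$$M_l:=(\Phi_0')^T+\Omega$$

is $l$-structured, satisfies (3.3) at level $l$, and obeys $2\operatorname{sym}(M_k-M_l)=(F_1+F_2)\circ G$.

It remains to check that $F_1$ and $F_2$ are admissible. Lemma 3.1 gives $E_{>k}F_i\in\mathcal T$ and

$$|F_i^Tb|_G+\sigma|F_i^Tb|\le c|b|_{k,\theta},\qquad i=1,2.$$

By (3.1), this implies $\|E_{\le k}F_i\|\le c\theta/\sigma=c\delta$. It also implies the other two required bounds, since $l\ge2$ and so $\sigma\ge\delta^{m-1/2}$. □

## 4. Semismoothness of the projection operator onto homogeneous cones

We verify (2.2) first at a pair in normal form.

**Lemma 4.1** (block estimates) *Let $\bar w=(E_P,E_Q)\in\Gamma$, let $Z$ be the complement of $P\cup Q$, and put $m=|Z|$. Let $w=(x,y)\in\Gamma$ with $t:=\|w-\bar w\|>0$ small, and let $(\xi,\eta)=C\cdot w$ have norm at most one, where $C\in\mathcal T$. Then*

$$\langle A\circ x,\eta\rangle+\langle A\circ\xi,y\rangle=0\quad\text{for all }A\in\mathcal T,\tag{4.1}$$

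*and the following estimates hold with constants independent of $w$ and $C$:*

(a) *$x_{QQ},\,y_{PP}=O(t^2)$ and $x_{ZQ},\,y_{ZP}=O(t^{3/2})$.*

(b) *$\eta_{PP},\,\xi_{QQ}=O(t)$.*

(c) *If $m\ge1$, then $\langle x_{ZP},\eta_{ZP}\rangle$ and $\langle\xi_{ZQ},y_{ZQ}\rangle$ are $O(t^{1+\rho_m})$.*

*Proof* Choose $Y\succeq0$ with $\pi Y=y$. Then $\langle x,Y\rangle=0$, so $xY=0$. For $A\in\mathcal T$ this gives $\langle A\circ x,y\rangle=0$ and

$$-\langle A\circ x,\eta\rangle=\langle C\circ(A\circ x),Y\rangle=2\big\langle Y^{1/2}Ax^{1/2},\,Y^{1/2}Cx^{1/2}\big\rangle=\langle A\circ\xi,y\rangle.$$

This proves (4.1). Taking $A=C$ shows that $2\|Y^{1/2}Cx^{1/2}\|^2=-\langle\xi,\eta\rangle\le1/2$. Therefore

$$|\langle A\circ x,\eta\rangle|\le\|x^{1/2}A^TY^{1/2}\|\quad\text{for all }A\in\mathcal T.\tag{4.2}$$

To prove (a), note that $\langle x,E_Q\rangle+\langle E_P,y\rangle=-\langle x-E_P,y-E_Q\rangle\le t^2$, and both terms on the left are nonnegative. Also, $\langle x,E_Z\rangle$ and $\langle y,E_Z\rangle$ are $O(t)$. Hence

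$$\|E_Qx^{1/2}\|,\ \|E_PY^{1/2}\|\le t,\qquad\|E_Zx^{1/2}\|,\ \|E_ZY^{1/2}\|=O(t^{1/2}).\tag{4.3}$$

This yields (a), since $\pi$ respects blocks. Moreover, $x_{ZP}$ and $y_{ZQ}$ are $O(t)$, so the identity $\langle E_Z\circ x,y\rangle=0$ gives

$$\|x^{1/2}E_ZY^{1/2}\|^2=\langle x_{ZZ},y_{ZZ}\rangle=-\langle x_{ZP},y_{ZP}\rangle-\langle x_{ZQ},y_{ZQ}\rangle=O(t^{5/2}).\tag{4.4}$$

In (b) and (c) it suffices to prove the assertions involving $\eta$. The others follow by duality, after a fixed diagonal scaling that returns the reference pair to normal form.

Take $A=E_i\eta E_j\in\mathcal T$ with $j\in P$, $i\notin Q$ and $i\ge j$. Then $\langle A\circ E_P,\eta\rangle=2\|A\|^2$ and $\langle A\circ\xi,E_Q\rangle=0$. Thus (4.1) gives $A=O(t)$, which proves (b). It also shows that

$$\eta_{ZP}=u+O(t),\qquad\text{where }u:=\sum_{i\in Z,\ j\in P,\ i<j}E_i\eta E_j\ \text{ and }\ u^T\in\mathcal T.$$

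By (4.3) and (b), we have $x^{1/2}\eta E_P=x^{1/2}u+O(t)$. Applying (4.2) to $u^T=E_Pu^T$ gives

$$2\big\langle x^{1/2}u,\,x^{1/2}\eta E_P\big\rangle=\langle u^T\circ x,\eta\rangle\le t\,\|x^{1/2}u\|.$$

Therefore $x^{1/2}u=O(t)$, and so

$$x^{1/2}\eta_{ZP}=O(t).\tag{4.5}$$

To prove (c), apply Theorem 3.2 in the realization $E_Z\mathcal TE_Z$ with $G=x_{ZZ}/t$ and $\delta=t^{1/(2m+1)}$. Put $A=E_Z-B$. Since $\delta^{m+1/2}=t^{1/2}$, we obtain $A\circ x_{ZZ}=O(\delta t)$ and, for $a\in\operatorname{rge}E_Z$,

$$|B^Ta|\le c\delta\big(|a|+t^{-1}|x^{1/2}a|\big),\qquad|x^{1/2}A^Ta|\le c\big(\delta t^{1/2}|a|+|x^{1/2}a|\big).\tag{4.6}$$

The first inequality and (4.5) give $B^T\eta_{ZP}=O(\delta)$. The second gives $Ax^{1/2}=O(t^{1/2})$, so $Ax_{ZQ}=O(t^{3/2})$ by (4.3). Consequently,

$$\begin{aligned}\langle A\circ x,\eta\rangle&=\langle A\circ x_{ZZ},\eta\rangle+2\langle x_{ZP},\,\eta_{ZP}-B^T\eta_{ZP}\rangle+2\langle Ax_{ZQ},\eta_{ZQ}\rangle\\&=2\langle x_{ZP},\eta_{ZP}\rangle+O(\delta t).\end{aligned}$$

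On the other hand, apply the second inequality of (4.6) to the columns of $E_ZY^{1/2}$. By (4.2)–(4.4),

$$|\langle A\circ x,\eta\rangle|\le\|x^{1/2}A^TE_ZY^{1/2}\|=O(\delta t+t^{5/4}).$$

Since $\rho_m=\min\{1/(2m+1),\,1/4\}$ for $m\ge1$, assertion (c) follows. □

**Theorem 4.2** (order of semismoothness of the projection operator) *Let $K$ be a homogeneous cone in a Euclidean space, and let $\bar z$ have complementarity defect $m$. Then $\Pi_K$ is $\rho_m$-order semismooth at $\bar z$, with $\rho_m$ given by (1.2).*

*Proof* By Lemma 2.3(b), it suffices to verify (2.2) for the vectors $C\cdot w$ in a realization of $K$, and we may do so with the trace inner product. This property is invariant under a fixed invertible $g\in\mathcal T$, which sends $C\cdot w$ to $(gCg^{-1})\cdot g(w)$. By Lemma 2.2, we may thus work in the setting of Lemma 4.1. If $w=\bar w$, the left-hand side of (2.2) vanishes.

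Use (4.1) with $A=E_P-E_Q$. The $PQ$-blocks cancel, leaving

$$\begin{aligned}0={}&\langle x_{PP},\eta_{PP}\rangle+\langle x_{ZP},\eta_{ZP}\rangle-\langle x_{ZQ},\eta_{ZQ}\rangle-\langle x_{QQ},\eta_{QQ}\rangle\\&+\langle\xi_{PP},y_{PP}\rangle+\langle\xi_{ZP},y_{ZP}\rangle-\langle\xi_{ZQ},y_{ZQ}\rangle-\langle\xi_{QQ},y_{QQ}\rangle.\end{aligned}$$

By Lemma 4.1(b),

$$\langle x_{PP},\eta_{PP}\rangle=\langle E_P,\eta\rangle+O(t^2),\qquad\langle\xi_{QQ},y_{QQ}\rangle=\langle\xi,E_Q\rangle+O(t^2).$$

The terms with $x_{QQ}$ and $y_{PP}$ are $O(t^2)$. The four terms involving $Z$ are absent if $m=0$, and otherwise they are $O(t^{1+\rho_m})$ by Lemma 4.1(a,c). Hence $\langle E_P,\eta\rangle-\langle\xi,E_Q\rangle=O(t^{1+\rho_m})$, which is (2.2). □

## 5. Sharpness of the orders

We now construct curves in $\Gamma$ that violate (2.2) for $\rho>\rho_m$. Dual elements are written as linear functionals, so the conclusions hold for every inner product. The idea of testing semismoothness against normals along a boundary curve appears in [5].

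**Theorem 5.1** (sharpness for every defect) *For every $m\ge1$ there are a homogeneous cone $K$ and a point $\bar z$ of defect $m$ such that $\Pi_K$ is not $\rho$-order semismooth at $\bar z$ for any $\rho>\rho_m$.*

*Proof* We consider two cases.

*Case 1: $m=1$.* Let $K$ be defined by positive semidefiniteness of

$$M_0=\begin{bmatrix}q_1&d&0&a_1\\ d&\lambda&0&a_2\\0&0&q_2&a_3\\a_1&a_2&a_3&s_0\end{bmatrix},\qquad M_i=\begin{bmatrix}q_i&b_i\\b_i&s_i\end{bmatrix},\quad i=1,2.$$

The lower triangular parts of the matrices $M_0\oplus M_1\oplus M_2$ form an algebra satisfying (T1) and (T2), with one projector for each of the six diagonal variables. Thus $K$ is homogeneous of rank six. Let $\bar x$ have $s_0=s_1=s_2=1$ and all other entries zero, and let $\bar y$ be the functional $q_1+q_2$. The defect is $6-3-2=1$.

For small $t>0$ and $\sigma\in(1/3,2/3)$, define $x$ by

$$q_1=q_2=t^2,\qquad b_1=b_2=\lambda=t,\qquad s_0=s_1=s_2=1,\qquad d=\sigma t^{3/2},$$

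$$a_1=t^{9/8},\qquad a_2=0,\qquad a_3=t\Big(1-\frac{t^{1/4}}{1-\sigma^2}\Big)^{1/2}.$$

The matrices $M_1(x)$ and $M_2(x)$ are semidefinite and annihilate $e=(1,-t)$. The matrix $M_0(x)$ has a positive definite leading $3\times3$ block and annihilates $v=(v_1,v_2,v_3,-1)$, where

$$v_1=\frac{t^{-7/8}}{1-\sigma^2},\qquad v_2=-\sigma t^{1/2}v_1,\qquad v_3=\frac{a_3}{t^2}.$$

Hence $x\in K$. Put $\mu=t^{9/4}(1-\sigma^2)^2/\sigma$ and

$$y:=\mu\,v^TM_0(\cdot)v+(1-\mu v_1^2)\,e^TM_1(\cdot)e+(1-\mu v_3^2)\,e^TM_2(\cdot)e.$$

Direct calculation gives

$$\mu v_1^2=t^{1/2}/\sigma,\quad\mu v_1v_2=-t,\quad\mu v_2^2=\sigma t^{3/2},\quad\mu v_3^2=O(t^{1/4}),\quad\mu v_i=O(t^{5/4}),$$

and the two $O$-bounds persist under differentiation in $\sigma$. In particular, $w=(x,y)\in\Gamma$ and $\|w-\bar w\|=O(t)$.

The coefficients of $q_1,q_2,d$ in $y$ are $1,1,-2t$, which do not depend on $\sigma$. All other coefficients of $y$, and all entries of $x$, have $\sigma$-derivatives of size $O(t^{5/4})$. Thus $(\xi,\eta):=\partial w/\partial\sigma=O(t^{5/4})$. Finally,

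$$\langle\bar x,y\rangle-\langle x,\bar y\rangle=\mu(1-t^2v_1^2-t^2v_3^2)=-\sigma t^{5/2}.$$

Differentiating in $\sigma$, we see that (2.2) requires $t^{5/2}=O(t^{1+\rho}\,t^{5/4})$. Lemma 2.3(a) therefore gives $\rho\le1/4$.

*Case 2: $m\ge2$.* Put $k=m+1$, and denote by $X_j$ the leading $j\times j$ block of $X\in\mathbb S^k$. Let $\alpha=(j,\pm)$ run over all pairs with $1\le j\le k$, except $(1,-)$. Define $K$ by

$$M_\alpha=\begin{bmatrix}X_j&b_\alpha\\b_\alpha^T&s_\alpha\end{bmatrix}\succeq0\quad\text{for all }\alpha.$$

Lower triangular matrices satisfy $(TT')_j=T_jT'_j$ and $(TT^T)_j=T_jT_j^T$. Hence the lower triangular parts of $\bigoplus_\alpha M_\alpha$ form a realization of rank $3k-1$. Let $\bar x$ have all $s_\alpha=1$ and all other entries zero, and let $\bar y$ be the functional $X_{11}$. The defect is $k-1=m$.

For small $\delta>0$ put $t=\delta^{2k-1}$ and $\tau=\delta^{2k}$. With the standard basis $e_1,\dots,e_k$ and $e_0=0$, let

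$$p_j=\delta e_j-e_{j-1},\qquad q_j=\delta e_j+e_{j-1},\qquad v_{(j,\pm)}=\tau^{-1}\big(p_j\pm\delta^{2j-2}q_j\big).$$

Note that $v_{(1,-)}=0$ and $v_{(1,+)}=2e_1/t$. Define $X\succ0$ by requiring the vectors $p_j/\tau$ to be orthonormal for the form $X$. Since $e_j=\sum_{i\le j}\delta^{i-j-1}p_i$, we get

$$\|X_j\|=O(\tau^2\delta^{-2j}),\qquad X_jp_j=\frac{\tau^2}{\delta}e_j,\qquad p_j^TXq_j=\tau^2,\qquad q_j^TXq_j=O(\tau^2\delta^{2-2j}).$$

Here vectors supported on the first $j$ coordinates are identified with vectors in $\mathbb R^j$. In particular, $X_jq_j=O(\tau^2\delta^{1-2j})$, and so

$$X=O(\tau),\qquad X_jv_\alpha=O(t),\qquad v_\alpha=O(1/\tau).$$

The number $\beta_\alpha:=v_\alpha^TXv_\alpha$ equals $4$ for $\alpha=(1,+)$ and $1+O(\delta^2)$ for $j\ge2$.

Let $x$ consist of this $X$ together with $b_\alpha=X_jv_\alpha/\sqrt{\beta_\alpha}$ and $s_\alpha=1$. Then $x-\bar x=O(t)$. Each $M_\alpha(x)$ is semidefinite and annihilates $u_\alpha=(v_\alpha,-\sqrt{\beta_\alpha})$. Thus the functionals $\ell_\alpha:=u_\alpha^TM_\alpha(\cdot)u_\alpha$ belong to $K^*$ and vanish at $x$.

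Put $\eta:=\sum_\alpha\pm\ell_\alpha$, each term having the sign of $\alpha$. The coefficient of $X$ in $\eta$ telescopes:

$$\sum_\alpha\pm v_\alpha v_\alpha^T=\frac4{\tau^2}\sum_{j=1}^k\big(\delta^{2j}e_je_j^T-\delta^{2j-2}e_{j-1}e_{j-1}^T\big)=\frac4\tau\,e_ke_k^T.$$

Therefore

$$\|\eta\|=O(1/\tau),\qquad\langle\bar x,\eta\rangle=\sum_\alpha\pm\beta_\alpha=4+O(\delta^2).\tag{5.1}$$

Since $\tfrac14t^2\ell_{(1,+)}=\bar y+O(t)$, the functional

$$y:=\tfrac14t^2\ell_{(1,+)}+\varepsilon\sum_\alpha\ell_\alpha$$

is within $O(t)$ of $\bar y$ if $\varepsilon=\varepsilon(\delta)>0$ is small enough. The curve $(x,y+s\eta)$, $|s|<\varepsilon$, lies in $\Gamma$ and has velocity $(0,\eta)$. By (5.1), inequality (2.2) requires

$$1=O(t^{1+\rho}/\tau)=O\big(\delta^{(2k-1)\rho-1}\big).$$

Lemma 2.3(a) now gives $\rho\le1/(2k-1)=1/(2m+1)$. □

**Corollary 5.2** (dependence on the rank) *The projection onto a homogeneous cone of rank $r\ge3$ is $1/(2r-1)$-order semismooth at every point. For every $r\ge4$ there are a homogeneous cone of rank $r$ and a point at which the projection has no order greater than $1/(2r-5)$.*

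*Proof* If $\bar z\ne0$, then $m\le r-1$, and Theorem 4.2 applies. If $\bar z=0$, the left-hand side of (2.2) vanishes.

For the second assertion put $k=r-2$, and merge the constraints of equal sign in Case 2 into

$$M_\pm=\begin{bmatrix}D&b_\pm\\b_\pm^T&s_\pm\end{bmatrix}\succeq0,\qquad D:=X_1\oplus\dots\oplus X_k.$$

As before, this defines a homogeneous cone, now of rank $k+2$. Keep the same $X$, and put

$$v_\pm=(v_{(1,\pm)},\dots,v_{(k,\pm)}),\qquad\beta_\pm=v_\pm^TDv_\pm,\qquad b_\pm=Dv_\pm/\sqrt{\beta_\pm},\qquad s_\pm=1.$$

Then $\beta_+=k+3+O(\delta^2)$ and $\beta_-=k-1+O(\delta^2)$. The resulting point $x$ is within $O(t)$ of the point $\bar x$ whose only nonzero entries are $s_\pm=1$. The null vectors $(v_\pm,-\sqrt{\beta_\pm})$ define functionals $\ell_\pm$, and $\eta=\ell_+-\ell_-$ satisfies (5.1). Taking $\bar y=0$ and $y=\varepsilon(\ell_++\ell_-)$ gives $\rho\le1/(2k-1)=1/(2r-5)$. □

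*Remark 5.3* (linear images of symmetric cones) By Lemma 2.1 and the formula $K^*=\pi(\mathbb S^n_+)$, every homogeneous cone is a linear image of a semidefinite cone. Hence the assertion in [13, Theorem 2.11], that projections onto all closed linear images of symmetric cones are strongly semismooth, cannot hold for arbitrary noninjective maps. The duals of the cones in [5] lead to the same conclusion.

## 6. Newton method for homogeneous cone complementarity problems

Consider the complementarity problem over a homogeneous cone [14]: find $x\in K$ with $f(x)\in K^*$ and $\langle x,f(x)\rangle=0$. The semismooth Newton step [4] for its normal equation is

$$z^+=z-\big(\nabla f(x)H+I-H\big)^{-1}\big(f(x)+z-x\big),\qquad x=\Pi_K(z),\quad H\in\partial\Pi_K(z).\tag{6.1}$$

**Corollary 6.1** (sharp one-step estimate) *Let $\bar x$ solve the complementarity problem, let $\nabla f$ be Lipschitzian near $\bar x$, and let $\bar z=\bar x-f(\bar x)$ have defect $m$. Suppose that $\nabla f(\bar x)H+I-H$ is invertible for all $H\in\partial\Pi_K(\bar z)$. Then (6.1) is well defined near $\bar z$, and*

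$$\|z^+-\bar z\|\le c\,\|z-\bar z\|^{1+\rho_m}.\tag{6.2}$$

*In particular, the method converges locally quadratically under strict complementarity. For each $m\ge1$ the exponent in (6.2) cannot be increased in general, even for strongly monotone affine $f$.*

*Proof* The inverses in (6.1) exist and are bounded near $\bar z$ by outer semicontinuity of $\partial\Pi_K$. Multiplying $\bar z-z^+$ by $\nabla f(x)H+I-H$ gives

$$\big[f(x)-f(\bar x)-\nabla f(x)(x-\bar x)\big]+(\nabla f(x)-I)\big[x-\bar x-H(z-\bar z)\big].$$

The first bracket is $O(\|z-\bar z\|^2)$, and Theorem 4.2 bounds the second. This proves (6.2).

For sharpness, take $K$ and $\bar z=\bar x-\bar y$ from Theorem 5.1, and put $f(x)=2(x-\bar x)+\bar y$. Then

$$(I+H)(\bar z-z^+)=\Pi_K(z)-\Pi_K(\bar z)-H(z-\bar z).$$

Since $0\preceq H\preceq I$, the nonsingularity assumption holds, and a larger exponent in (6.2) would contradict Theorem 5.1. □
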